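# Minimal separable majorants for Poisson imaging: classification, dimension-free convergence, and projector complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Chazottes, Chouzenoux, Pesquet and Sureau compare nine separable majorants of the Poisson data fidelity term through a tightness order. We ask which majorants are minimal among *all* separable ones, and what an algorithm gains by using them. We show that the minimal majorants are exactly those obtained by integrating the gradient along a monotone path. A staircase path, computed in one sweep over the $N$ pixels, gives a majorization–minimization scheme with error $O(Y/k)$ after $k$ iterations, where $Y$ is the total count. This rate is optimal for minimal majorants and removes the factor $\ln N$ paid by ML-EM. The same gain cannot be obtained from projections and backprojections: at fixed accuracy, the deterministic complexity in projector calls is $\Theta(\ln N/\ln\ln N)$.

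## 1 Introduction and related work

Many algorithms for image reconstruction under Poisson noise follow the majorization–minimization (MM) principle with a separable majorant. Examples are ML-EM [2, 3] and its log-shift variant [4]. In [1], nine such majorants are placed in a common Bregman framework. They are compared by tightness and by the number of projector calls they require, and the tighter ones perform better in PET experiments.

However, this comparison is confined to a finite list. Lesens, Cohen and Uçar [5] prove that, without background, no separable majorant lies below that of ML-EM, and they argue that separable majorization has reached its limits. This leaves open which other majorants cannot be tightened, and whether any of them is faster.

The key concept in this work is the *supermodularity* of the Poisson term. Consider a problem with $N$ pixels, system matrix $H$ and total count $Y$. Call an image an *$\varepsilon$-solution* if its objective gap is at most $\varepsilon Y$. Our contributions are the following.

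- We classify the minimal separable majorants: they are the majorants generated by monotone paths (Theorem 4.1). Apart from a degenerate case, none of the six logarithmic majorants of [1] is minimal on the feasible set.
- We construct a minimal majorant whose MM scheme has a rate $O(Y/k)$ independent of $N$ and $H$ (Theorem 5.1). No choice of minimal majorants has a better worst-case order, whereas ML-EM and its log-shift variant need $\Omega(\varepsilon^{-1}\ln N)$ iterations. From the uniform image, our scheme finds an $\varepsilon$-solution in $O(\operatorname{nnz}(H)(\varepsilon^{-1}\ln(2/\varepsilon)+\log^*N))$ operations.
- We prove that, for fixed $\varepsilon\le 1/2$, deterministic algorithms that only project and backproject need $\Omega(\ln N/\ln\ln N)$ calls. We give an algorithm attaining this order (Theorem 6.1).

The reference bound for this problem is that of ML-EM without background, namely $\varepsilon^{-1}\ln N$ iterations, each of cost $O(\operatorname{nnz}(H))$ [6]. Recent generalizations recover the same bound [7]. Our operation count is smaller whenever $\varepsilon=N^{-o(1)}$. Matrix–vector lower bounds for packing and covering programs are given in [8], where the focus is on the dependence on the accuracy. To the best of our knowledge, the dependence of the Poisson problem on the dimension had not been determined.

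Several of our tools come from other fields. Minimal additive upper bounds with a prescribed contact point were studied by Strulovici and Weber [9], who give an iterative construction and closed forms for a class of submodular functions. Our classification combines such a construction with the lattice property of minimizers [10] and with the chains familiar from submodular analysis and multi-marginal transport [11, 12]. The sweep uses a threshold, as in fast submodular maximization [13]. The order $\ln N/\ln\ln N$ also arises in distributed and adaptive models of computation [14, 15, 16]. These works inspired the layered instance and the progress-or-reweight argument of Section 6.

Section 2 collects our tools and Section 3 states the problem. Section 4 classifies the minimal majorants, Section 5 analyzes the resulting algorithm, and Section 6 counts projector calls.

## 2 Preliminaries

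**Notation.** Inequalities between vectors are componentwise, as are the product $\odot$, the maximum $\vee$ and the minimum $\wedge$. A *box* is a set $[a,c]=\{x\mid a\le x\le c\}$. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_J$ for the indicator vector of $J$, and $\|v\|_J=\sum_{n\in J}|v_n|$. The number of nonzero entries of $H$ is $\operatorname{nnz}(H)$, and $\log^*$ is the iterated logarithm. We set $\psi(t)=t-1-\ln t$.

The following two facts will be used in Section 6.

**Lemma 2.1 (Light coordinates).** *Let $V\subset\mathbb R^N$ be a subspace of dimension at most $k$, let $J\subset\{1,\dots,N\}$, and let $R>k$. Set $\kappa=k/(R-k)$. There is a set $J'\subset J$ of cardinality $\lfloor |J|/R\rfloor$ such that:*

*(i) $\|v\|_{J'}\le\kappa\|v\|_{J\setminus J'}$ for every $v\in V$;*

*(ii) for every $A\subset J'$, some vector $\theta$ supported on $J\setminus J'$ satisfies $\|\theta\|_\infty\le\kappa$ and $\mathbf 1_A-\theta\perp V$.*

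*Proof.* By Auerbach's lemma, the restriction of $V$ to $J$ has a basis $(u^i)$ with $\|u^i\|_J=1$ in which every coefficient of a vector $v$ is at most $\|v\|_J$ in absolute value. Hence $|v_n|\le\sigma_n\|v\|_J$ for $n\in J$, where $\sigma_n=\sum_i|u^i_n|$ and $\sum_{n\in J}\sigma_n\le k$. Let $J'$ consist of the $\lfloor |J|/R\rfloor$ indices with the smallest $\sigma_n$. Then $\|v\|_{J'}\le(k/R)\|v\|_J$, which gives (i).

By (i), $\langle\mathbf 1_A,v\rangle$ is a linear function of the restriction of $v\in V$ to $J\setminus J'$, with norm at most $\kappa$. The Hahn–Banach theorem gives (ii). ∎

**Lemma 2.2 (Concentrated weights).** *Let $W\subset\mathbb R^M$ be a subspace of dimension at most $k$ containing $\mathbf 1$, and let $T\ge1$. There is $\alpha\in[0,T]^M$ with $\alpha-\mathbf 1\perp W$ and at most $M/T+k$ nonzero entries.*

*Proof.* The constraints define a polytope containing $\mathbf 1$. A vertex has at most $k$ entries in $(0,T)$. Since its entries sum to $M$, at most $M/T$ of them equal $T$. ∎

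## 3 Mathematical model

### 3.1 Problem formulation

We consider the maximum likelihood problem

$$
\operatorname*{minimize}_{x\ge0}\ F(x)=\|x\|_1+\ell(x),\qquad \ell(x)=-\sum_{m=1}^My_m\ln(H_mx+b_m),
\tag{3.1}
$$

where $H_m$ is the $m$-th row of $H$.

**Assumption 3.1.** *The matrix $H\in[0,+\infty)^{M\times N}$ has no zero row, and its columns sum to one. Moreover, $y\ge0$, $H^\top y>0$ and $b>0$.*

The normalization of the columns is a choice of unit for each pixel, and it preserves separability. We set $Y=\sum_my_m$, $\delta=F-\min F$ and $\mathcal D=\{x\mid Hx+b>0\}$. On $\mathcal D$, let

$$
r(x)=-\nabla\ell(x)=\sum_m\frac{y_mH_m^\top}{H_mx+b_m},\qquad
E(x)=\langle r(x),x\rangle=Y-\sum_m\frac{y_mb_m}{H_mx+b_m}.
$$

**Definition 3.1 (Minimal separable majorant).** Let $B=[a,c]\subset\mathcal D$ and $z\in B$. A *separable majorant* of $\ell$ at $z$ on $B$ is a function

$$
Q(x)=\ell(z)+\sum_{n=1}^Nq_n(x_n),\qquad q_n:[a_n,c_n]\to\mathbb R\cup\{+\infty\},\quad q_n(z_n)=0,
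$$

such that $Q\ge\ell$ on $B$. It is *minimal* if no other separable majorant $Q'$ at $z$ satisfies $Q'\le Q$ on $B$.

Varying one coordinate of $z$ shows that $Q'\le Q$ if and only if $q_n'\le q_n$ for every $n$. For Bregman majorants, this is the order of [1, Sec. 5.1] evaluated at the reference point $z$.

**Example 3.1.** Let $\rho=\min_m b_m/(H_m\mathbf 1)$ and $\mu\in[0,\rho]$. The log-shift majorant **Maj-4** of [1] and its MM update are

$$
q_n(t)=-(z_n+\mu)\,r_n(z)\ln\frac{t+\mu}{z_n+\mu},\qquad
z_n^+=\max\{(z_n+\mu)r_n(z)-\mu,\,0\}.
\tag{3.2}
$$

The case $\mu=0$ is **Maj-6**, which yields ML-EM.

### 3.2 Basic properties

**Lemma 3.1 (Structure of the objective).** *Under Assumption 3.1, the following hold.*

*(i) Each $r_n$ is positive, convex and nonincreasing. The function $\ell$ is convex, and on every box in $\mathcal D$,*
$$\ell(x)+\ell(x')\le\ell(x\vee x')+\ell(x\wedge x').\tag{3.3}$$

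*(ii) On $[0,+\infty)^N$, $E$ is concave and nondecreasing, with values in $[0,Y]$. Moreover, $r(\tau x)\le r(x)/\tau$ for $\tau\in(0,1]$.*

*(iii) If $x\ge0$, $\lambda\ge1$ and $r(x)\le\lambda\mathbf 1$, then $\min F\ge\ell(x)+E(x)-Y\ln\lambda$.*

*(iv) For $x\ge0$, the point $x^+=x\odot r(x)$ satisfies $F(x^+)\le F(x)$ and $\|x^+\|_1=E(x)$.*

*(v) The uniform image satisfies $\delta(Y\mathbf 1/N)\le Y(1+\ln N)$.*

*Proof.* Items (i) and (ii) follow from the formulas for $r$ and $E$. In particular, (3.3) holds because $\nabla^2\ell$ has nonnegative entries.

For (iii), use $\ln t\le t/\lambda-1+\ln\lambda$. For every $x'\ge0$,
$$
\ell(x)-\ell(x')\le\frac{\langle r(x),x'\rangle+Y-E(x)}{\lambda}-Y+Y\ln\lambda\le\|x'\|_1-E(x)+Y\ln\lambda .
$$

Item (iv) is the descent property of ML-EM, applied on the support of $x$.

A minimizer satisfies $x^*=x^*\odot r(x^*)$, so $\|x^*\|_1\le Y$. Hence $\min F\ge\ell(Y\mathbf 1)\ge\ell(Y\mathbf 1/N)-Y\ln N$, which gives (v). ∎

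## 4 Classification of the minimal majorants

Throughout this section, $B=[a,c]\subset\mathcal D$ and $z\in B$.

### 4.1 Path majorants

**Definition 4.1 (Path majorant).** A *monotone path* through $z$ is a Lipschitz nondecreasing map $\gamma:[0,1]\to B$ with $\gamma(0)=a$, $\gamma(1)=c$, and $\gamma(s_0)=z$ for some $s_0$. Let $\gamma^{(n)}(t)$ be its first point whose $n$-th coordinate equals $t$. We set

$$
Q_\gamma(x)=\ell(z)+\sum_nq_n^\gamma(x_n),\qquad q^\gamma_n(t)=-\int_{z_n}^tr_n\big(\gamma^{(n)}(u)\big)\,\mathrm du .
\tag{4.1}
$$

The integrand is nonincreasing, so $q_n^\gamma$ is convex. For all but countably many $u$, only one point of the path has $n$-th coordinate $u$. A change of variables therefore gives

$$
q_n^\gamma(\gamma_n(s))=-\int_{s_0}^sr_n(\gamma)\,\dot\gamma_n .
\tag{4.2}
$$

**Proposition 4.1 (Majorization).** *The function $Q_\gamma$ is a minimal separable majorant of $\ell$ at $z$, and it equals $\ell$ along $\gamma$.*

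*Proof.* Summing (4.2) over $n$ gives equality along $\gamma$.

Let $x\ge z$ in $B$. On $[s_0,1]$, the path $\omega=\gamma\wedge x$ joins $z$ to $x$. We have $\dot\omega_n=\dot\gamma_n$ until $\gamma_n$ reaches $x_n$, and $\dot\omega_n=0$ afterwards. Since $r(\omega)\ge r(\gamma)$,
$$
\ell(x)-\ell(z)=-\sum_n\int_{s_0}^1r_n(\omega)\dot\omega_n\le-\sum_n\int_{s_0}^1r_n(\gamma)\dot\omega_n=\sum_nq_n^\gamma(x_n).
$$
For $x\le z$, take $\omega=\gamma\vee x$ on $[0,s_0]$. Now $r(\omega)\le r(\gamma)$, so
$$
\ell(x)-\ell(z)=\sum_n\int_0^{s_0}r_n(\omega)\dot\omega_n\le\sum_n\int_0^{s_0}r_n(\gamma)\dot\omega_n=\sum_nq_n^\gamma(x_n).
$$
For general $x$, inequality (3.3) and separability give
$$
\ell(x)\le Q_\gamma(x\vee z)+Q_\gamma(x\wedge z)-Q_\gamma(z)=Q_\gamma(x).
$$

Finally, let $Q\le Q_\gamma$ be a separable majorant. Along $\gamma$, the inequalities $q_n\le q_n^\gamma$ sum to an equality, so each is an equality. Since $\gamma_n$ covers $[a_n,c_n]$, we obtain $Q=Q_\gamma$. ∎

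### 4.2 Main classification result

**Theorem 4.1 (Classification).** *Every separable majorant $Q$ of $\ell$ at $z$ on $B$ satisfies $Q\ge Q_\gamma$ for some monotone path $\gamma$ through $z$. The minimal separable majorants are therefore exactly the path majorants.*

*Proof.* *Tightening.* For $n=1,\dots,N$ in turn, replace $q_n$ by

$$
t\mapsto\sup\Big\{\ell(x)-\ell(z)-\sum_{j\ne n}q_j(x_j)\ \Big|\ x\in B,\ x_n=t\Big\}.
\tag{4.3}
$$

Each $q_j$ is bounded below, as is seen by varying the $j$-th coordinate of $z$. Since also $q_j(z_j)=0$, the function (4.3) is finite. It is convex and Lipschitz, being a supremum of uniformly Lipschitz convex functions. The replacement does not increase $q_n$, and it preserves both the majorization and $q_n(z_n)=0$.

Let $\bar Q\le Q$ be the result, with components $\bar q_n$. Each $\bar q_n$ still equals the supremum (4.3) computed with the final components. Indeed, later replacements can only increase this supremum, while majorization bounds it by $\bar q_n$. The supremum is attained by compactness.

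*The contact set.* It follows that the compact set $C=\{x\in B\mid\bar Q(x)=\ell(x)\}$ contains $z$ and projects onto every interval $[a_n,c_n]$. For $x,x'\in C$, (3.3) gives
$$
(\bar Q-\ell)(x\vee x')+(\bar Q-\ell)(x\wedge x')\le0 .
$$
Both terms are nonnegative, so $C$ is stable under $\vee$ and $\wedge$. In particular, $a,c\in C$.

*Extraction of a path.* Let $\Gamma$ be a maximal totally ordered subset of $C$ containing $a$, $z$ and $c$. It is closed by maximality. The map $x\mapsto\sum_nx_n$ is an isometry from $(\Gamma,\|\cdot\|_1)$ onto a compact subset of $\mathbb R$.

Suppose that this subset is not an interval. Then $\Gamma$ has two distinct consecutive points $u\le v$. Choose $n$ and $w\in C$ with $u_n<w_n<v_n$. The point $(w\vee u)\wedge v\in C$ lies between $u$ and $v$ and differs from both, contradicting maximality. Hence $\Gamma$ is the image of a monotone path $\gamma$.

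*Identification.* Let $t\in(a_n,c_n)$ be a point of differentiability of $\bar q_n$. Since $\bar Q-\ell$ attains its minimum at $\gamma^{(n)}(t)$, we have $\bar q_n'(t)=-r_n(\gamma^{(n)}(t))$. Integration gives $\bar Q=Q_\gamma$. The last assertion follows from Proposition 4.1. ∎

**Corollary 4.1 (Lower envelope).** *For $x\in B$, the least value of $Q(x)$ over all separable majorants at $z$ is $\ell(x\vee z)+\ell(x\wedge z)-\ell(z)$.*

*Proof.* The identity $Q(x)=Q(x\vee z)+Q(x\wedge z)-\ell(z)$ gives the lower bound. A path through $x\wedge z$, $z$ and $x\vee z$ attains it. ∎

A majorant lying below all the others would thus coincide with $\ell$ on $[z,c]$. If $z<c$, no such majorant exists as soon as a row with $y_m>0$ involves two pixels.

### 4.3 Relation with majorants in the literature

Suppose that $b=\mu H\mathbf 1$. Then $r$ is homogeneous of degree $-1$ about $-\mu\mathbf 1$, and (3.2) is the path majorant of the half-line from $-\mu\mathbf 1$ through $z$. It is therefore minimal on $(-\mu,+\infty)^N$. The proofs above only use $B\subset\mathcal D$, so they also cover $b=0$ and $\mu=0$. This case is the result of [5].

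In contrast, suppose that $z>0$ and that some row with $y_m>0$ satisfies $b_m>\rho H_m\mathbf 1$. At $x=0$, the Jensen inequality behind (3.2) for this row averages the values $\mu/(z_n+\mu)<1$ with the value $1$. The latter has positive weight $(b_m-\mu H_m\mathbf 1)/(H_mz+b_m)$, so the inequality is strict.

Every minimal majorant on $[0,c]$ is exact at $0$. Thus **Maj-4** and **Maj-6** are not minimal there. Neither are **Maj-1**, **Maj-2**, **Maj-3** and **Maj-5**, which lie above **Maj-4** with $\mu=\rho$ by [1, Sec. 5.2].

## 5 Convergence analysis

### 5.1 Proposed algorithm

We now take $B=[0,Y]^N$, which contains every minimizer of $F$. Our path follows the ML-EM half-line below the current iterate and a staircase above it.

> **Algorithm 1. Staircase MM algorithm**
>
> **Input:** $x^0\in B$ and positive numbers $(\eta_k)_{k\in\mathbb N}$. For $k=0,1,\dots$:
>
> 1. Set $u=x^k$. For $n=1,\dots,N$: if $r_n(u)>e^{2\eta_k}$, increase $u_n$ to any value for which $r_n(u)\in[e^{\eta_k},e^{2\eta_k}]$. Call the final point $\hat x^k$.
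> 2. Let $\gamma^k$ consist of the segment from $0$ to $x^k$, the staircase traced in step 1, and the segment from $\hat x^k$ to $Y\mathbf 1$.
> 3. Take for $x^{k+1}$ either a minimizer of $\|\cdot\|_1+Q_{\gamma^k}$ on $B$, or the explicit point $\tilde x^k$ given by
> $$\tilde x^k_n=\begin{cases}\hat x_n^k&\text{if }r_n(x^k)>1,\\ x_n^k\,r_n(x^k)&\text{otherwise.}\end{cases}$$

The explicit update keeps the ML-EM value for the pixels that ML-EM would decrease, and uses the sweep for the others.

**Proposition 5.1 (Well-definedness and cost).** *Algorithm 1 is well defined and remains in $B$. With the explicit update, iteration $k$ takes $O(\operatorname{nnz}(H)\ln(2+1/\eta_k))$ arithmetic operations and comparisons.*

*Proof.* The function $r_n$ decreases continuously to $0$ as $u_n$ grows, so step 1 is feasible. After an increase, $u_n\le u_nr_n(u)\le E(u)\le Y$. If $Hu+b$ is kept up to date, treating pixel $n$ only requires column $n$. Appendix A bounds the cost of this operation. The remaining work is one projection and one backprojection. ∎

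### 5.2 Sufficient decrease condition

**Proposition 5.2 (Sufficient decrease).** *With either update, $F(x^{k+1})\le F(x^k)$ and*

$$
\delta(x^{k+1})<e^{-\eta_k}\delta(x^k)+Y\min\{\tfrac52\eta_k^2,\ 3\eta_k\}.
\tag{5.1}
$$

*Proof.* Drop the index $k$ and set $z=x^k$, $\theta=1-e^{-\eta}$ and $G=\ell(z)-\ell(\hat x)$.

While pixel $n$ is being increased, $r_n\ge e^\eta$. Hence $G\ge e^\eta\|\hat x-z\|_1$, and
$$
F(\hat x)-F(z)\le-\theta G.
\tag{5.2}
$$
Once pixel $n$ has been treated, $r_n\le e^{2\eta}$. Later increases preserve this inequality by Lemma 3.1(i). We may thus apply Lemma 3.1(iii) at $\hat x$. Since $E(\hat x)\ge E(z)$, it gives
$$
\delta(z)\le G+\|z\|_1-E(z)+2\eta Y.
\tag{5.3}
$$

Let $f_n(t)=t-z_n+q_n^\gamma(t)$. Since $\hat x$ lies on the path, $\sum_nf_n(\hat x_n)=F(\hat x)-F(z)$. We claim that
$$
f_n(\tilde x_n)\le0\qquad\text{and}\qquad f_n(\tilde x_n)\le f_n(\hat x_n)+z_n\big(\eta\, r_n(z)-\theta\big).
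\tag{5.4}
$$

If $r_n(z)>1$, then $\tilde x_n=\hat x_n$. The claim holds because $f_n$ decreases on $[z_n,\hat x_n]$ and $\eta\ge\theta$.

If $r_n(z)\le1$, then $\hat x_n=z_n$. By (4.1) and Lemma 3.1(ii),
$$
(\forall\tau\in(0,1])\qquad f_n(\tau z_n)\le z_n\big(\tau-1-r_n(z)\ln\tau\big).
$$
The right-hand side is smallest at $\tau=r_n(z)$. Comparison with $\tau=1$ and $\tau=e^{-\eta}$ proves the claim.

For either update, $F(x^{k+1})-F(z)\le\sum_nf_n(\tilde x_n)\le0$. Moreover, (5.2)–(5.4) give
$$
\sum_nf_n(\tilde x_n)\le-\theta\big(G+\|z\|_1-E(z)\big)+(\eta-\theta)E(z)\le-\theta\,\delta(z)+(2\theta\eta+\eta-\theta)Y.
\tag{5.5}
$$
We conclude using $\theta<\min\{\eta,1\}$ and $\eta-\theta<\min\{\eta^2/2,\eta\}$. ∎

### 5.3 Convergence rate

**Theorem 5.1 (Dimension-free rate).** *Suppose that Assumption 3.1 holds.*

*(i) With $\eta_k=2\ln\frac{k+2}{k+1}$, Algorithm 1 satisfies*
$$
(\forall k\in\mathbb N)\qquad\delta(x^k)\le\frac{\delta(x^0)}{(k+1)^2}+\frac{20\,Y}{k+1}.
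$$

*(ii) Let $\varepsilon\in(0,1]$ and $x^0=Y\mathbf 1/N$. For a sequence $(\eta_k)$ depending only on $N$, Algorithm 1 finds an $\varepsilon$-solution in $O(\varepsilon^{-1}+\log^*N)$ iterations. With the explicit update, the total cost is $O(\operatorname{nnz}(H)(\varepsilon^{-1}\ln(2/\varepsilon)+\log^*N))$.*

*Proof.* (i) Since $\ln t\le(t-1)/\sqrt t$ for $t\ge1$, we have $\eta_k^2\le4/((k+1)(k+2))$. Then (5.1) gives
$$
(k+2)^2\delta(x^{k+1})\le(k+1)^2\delta(x^k)+20Y,
$$
and we sum over the iterations.

(ii) If $\delta(x^k)\le\Delta Y$ with $\Delta>8$, the choice $\eta_k=\ln\Delta$ gives $\delta(x^{k+1})\le(1+3\ln\Delta)Y$. Starting from $\Delta=1+\ln N$, we reach $\Delta\le8$ in $O(\log^*N)$ iterations. We then restart with the sequence in (i), for which $\lceil28/\varepsilon\rceil$ iterations suffice. Proposition 5.1 gives the cost. ∎

**Remark 5.1.** Staircase majorants may have kinks. Appendix B shows that (5.1), and hence the iteration bounds, also hold for smooth perturbations that are Bregman tangent majorants in the sense of [1].

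**Remark 5.2.** For the explicit update, Theorem 5.1 remains valid when $b=0$ and $x^0>0$, which is the setting of [6]. The iterates stay positive. In the proof, it suffices to start the path at $\tau x^k$, with $0<\tau\le\min\{e^{-\eta_k},\min_nr_n(x^k)\}$.

### 5.4 Lower bounds

**Proposition 5.3 (Optimality and comparison).** *Each of the following holds on some instance with $Y=1$ and $\delta(x^0)\le1$.*

*(i) Given $k\ge1$, every sequence generated by exact MM steps with minimal majorants on $B$ satisfies $\delta(x^k)\ge1/(16k+4)$.*

*(ii) Given $N\ge16$ and $\varepsilon\in(0,1/36]$, the iteration (3.2), started at the uniform image with any $\mu\in[0,\rho]$, needs more than $\ln(N/16)/(18\varepsilon)$ steps to find an $\varepsilon$-solution.*

*Proof.* Take $M=2$, $y=(1,0)$, $b=(\frac12,\frac12)$ and $\sigma\in(0,\frac14]$. The first column of $H$ is $(1,0)^\top$, and the others are $(1-\sigma,\sigma)^\top$. With $p(x)=H_1x+\frac12$,
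$$
r_1=\frac1p,\qquad r_n=\frac{1-\sigma}p\quad(n\ge2),\qquad\delta(x)=\psi(p(x))+\sigma\sum_{n\ge2}x_n .
$$

(i) Take $N=2$, $\sigma=1/(4k+1)$ and $x^0=(\sigma/2,1/2)$, so that $p(x^0)=1$. Suppose that $p(z)\in[1-\sigma,1]$. By Theorem 4.1, the majorant at $z$ comes from a path $\gamma$. The function minimized in the first coordinate has derivative $1-1/p(\gamma^{(1)}(t))$. This is negative for $t<z_1$ and positive for $t>z_1+1-p(z)$. Together with the same argument in the second coordinate, this gives
$$
0\le z_1^+-z_1\le1-p(z),\qquad0\le(1-\sigma)(z_2-z_2^+)\le p(z)-1+\sigma .
$$
Thus $p$ stays in $[1-\sigma,1]$, and the second coordinate loses at most $\sigma/(1-\sigma)=1/(4k)$ per step. Hence $x_2^k\ge1/4$ and $\delta(x^k)\ge\sigma/4$.

(ii) Take $\sigma=9\varepsilon$. Since $\mu\le\rho$, we have $\beta:=\frac12-\mu H_1\mathbf 1\ge0$ and $\mu\le1/N$. If $p(z)\ge1-\sigma$, then
$$
p(z^+)\ge\frac{1-\sigma}{p(z)}\big(p(z)-\beta\big)+\beta\ge1-\sigma .
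$$
The inequality $p\ge1-\sigma$ holds at $x^0$, hence at every iterate. Consequently,
$$
x_1^k+\mu\le(2/N)(1-\sigma)^{-k}\le(2/N)e^{2\sigma k}.
$$
For $k\le\ln(N/16)/(2\sigma)$, we obtain $x_1^k\le1/8$. Then $\sum_{n\ge2}x_n^k\ge p(x^k)-\frac12-x_1^k\ge\frac18$, so $\delta(x^k)\ge\sigma/8>\varepsilon$. ∎

## 6 Number of projector calls

The sweep reads the columns of $H$ one after another. We now ask whether a bounded number of projections and backprojections could replace it.

**Definition 6.1 (Projector algorithm).** A *projector algorithm* is a deterministic procedure that knows $M,N,y,b$ and returns some $x\ge0$. It accesses $H$ only through calls $v\mapsto Hv$ and $w\mapsto H^\top w$, with adaptively chosen real vectors. Its other computations are unrestricted.

**Theorem 6.1 (Projector complexity).** *Fix $\varepsilon\in(0,1/2]$. As $N\to\infty$, the least number of calls with which a projector algorithm finds an $\varepsilon$-solution of every instance with $N$ pixels is $\Theta(\ln N/\ln\ln N)$.*

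The theorem follows from the next two propositions.

### 6.1 Lower bound

**Proposition 6.1 (Resisting projector).** *Let $k\ge1$, $M\ge4k^2$ and $N\ge(401k^2)^k$. Take $y=\mathbf 1$ and $b=\beta\mathbf 1$ with $\beta=1/100$. For every projector algorithm making fewer than $k$ calls, there is a matrix $H$ satisfying Assumption 3.1 for which $\delta(0)\le4Y$ and the output satisfies $\delta(x)>Y/2$.*

*Proof.* Write the $j$-th query as a pair $(v^j,w^j)$, one member of which is zero. Pad the list with zero queries so that there are $k-1$ of them. Treat the output as a last query $(v^k,w^k)=(x,0)$. Set $\kappa=1/(400k)$.

*Construction.* Start with $G^0=\mathbf 1\mathbf 1^\top$ and $J_0=\{1,\dots,N\}$. On receiving query $j$, proceed as follows.

1. Apply Lemma 2.1 to $V_j=\operatorname{span}(v^1,\dots,v^j)$ and $J_{j-1}$, with $R=401k^2$, so that $k/(R-k)\le\kappa$. Call the resulting subset $J_j$, and set $A_j=J_{j-1}\setminus J_j$.
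2. If $j=1$, set $\theta^1=0$. Otherwise, use Lemma 2.1(ii) from the previous round with $A_j\subset J_{j-1}$. It gives $\theta^j$, supported on $A_{j-1}$, with $\|\theta^j\|_\infty\le\kappa$ and $\mathbf 1_{A_j}-\theta^j\perp V_{j-1}$.
3. By Lemma 2.2, choose $\alpha^j\in[0,4k]^M$ with at most $M/(4k)+k$ nonzero entries, such that $\alpha^j-\mathbf 1$ is orthogonal to $\mathbf 1,w^1,\dots,w^{j-1}$.
4. Answer with the matrix $G^j/M$, where
$$
G^j=G^{j-1}+(1-\beta)(\alpha^j-\mathbf 1)(\mathbf 1_{A_j}-\theta^j)^\top .
$$

By orthogonality, each correction leaves the column sums and all earlier answers unchanged. Thus $H=G^k/M$ has unit column sums, and the algorithm returns $x$ when run on $H$.

*The final matrix.* We have $|J_j|\ge R^{k-j}$, so $J_k$ is nonempty. The columns of $G^k$ indexed by $J_k$ equal $\mathbf 1$. For $n\in A_j$, column $n$ is
$$
\beta\mathbf 1+(1-\beta)\alpha^j-(1-\beta)\,\theta_n^{j+1}(\alpha^{j+1}-\mathbf 1),
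\tag{6.1}
$$
where the last term is absent if $j=k$. This column is nonnegative because $4k\kappa=\beta$. Hence Assumption 3.1 holds.

A single pixel in $J_k$ fits the data exactly. Therefore
$$
(\forall x'\ge0)\qquad\delta(x')=\sum_m\psi(H_mx'+\beta).
$$
In particular, $\delta(0)=M\psi(\beta)\le4Y$.

*The output.* If $\|x\|_1\ge3M$, Jensen's inequality gives $\delta(x)\ge M\psi(3)>Y/2$.

Otherwise, let $I$ be the set of rows on which every $\alpha^j$ vanishes. Then $|I|\ge M-M/4-k^2\ge M/2$. For $m\in I$ and $n\notin J_k$, (6.1) gives $G^k_{m,n}\le\beta+\kappa\le2\beta$. Since $x\in V_k$, Lemma 2.1(i) gives $\|x\|_{J_k}\le\beta\|x\|_1$. It follows that
$$
(\forall m\in I)\qquad H_mx+\beta\le3\beta\|x\|_1/M+\beta\le1/10 .
$$
Thus $\delta(x)\ge(M/2)\,\psi(1/10)>Y/2$. ∎

On these same instances, Algorithm 1 started at $0$ finds a $1/2$-solution within $40$ iterations, whatever the value of $N$.

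### 6.2 Matching upper bound

Dividing $y$, $b$ and $x$ by $Y$, we may assume that $Y=1$. The following algorithm tests all pixels at once. At each step, either the objective decreases substantially, or the weight of the pixels above the threshold grows by a large factor.

> **Algorithm 2. Reweighted threshold algorithm**
>
> **Input:** $z^1\ge0$ with $\|z^1\|_1\le1$ and $\delta(z^1)\le\Delta$; parameters $t>0$, $\eta\in(0,1]$, $T>1$.
>
> Set $\pi^1=\mathbf 1/N$, $\nu=\dfrac{\ln N+T\Delta/(\eta t)}{\ln T}$ and $K=\lceil(1+1/\eta)(\nu+1)\rceil$. For $j=1,\dots,K$:
>
> 1. Set $\bar z^j=z^j+t\pi^j$ and $S_j=\{n\mid r_n(\bar z^j)>1+\eta\}$.
> 2. Set $u^j=z^j+t\,\pi^j\odot\mathbf 1_{S_j}$ and $z^{j+1}=u^j\odot r(u^j)$.
> 3. Multiply the entries of $\pi^j$ in $S_j$ by $T$, and normalize to a probability vector $\pi^{j+1}$.
>
> **Output:** $\hat x=\dfrac{1+\eta}K\sum_{j=1}^K\bar z^j$.

**Proposition 6.2 (Upper bound).** *Algorithm 2 makes $4K$ calls and satisfies $\delta(\hat x)\le3\eta+2t$. Consequently, for $N\ge2$, $L=1+\ln N$ and $\varepsilon\in(0,1]$, an $\varepsilon$-solution can be found with*
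$$
O\left(\frac{\varepsilon^{-1}L+\varepsilon^{-3}L^{3/4}}{\ln L}\right)
$$
*projector calls.*

*Proof.* Each step evaluates $r$ twice, at two calls per evaluation. Let $m_j=\|\pi^j\|_{S_j}$. Since $u^j\le\bar z^j$, convexity and Lemma 3.1(i), (iv) give
$$
F(z^j)-F(z^{j+1})\ge F(z^j)-F(u^j)\ge\langle r(u^j)-\mathbf 1,\,u^j-z^j\rangle\ge\eta tm_j .
$$
Hence $\sum_jm_j\le\Delta/(\eta t)$.

The normalizing factor in step 3 is at most $e^{Tm_j}$. If pixel $n$ belongs to $\nu_n$ of the sets $S_j$, then
$$
1\ge\pi_n^{K+1}\ge N^{-1}T^{\nu_n}e^{-T\Delta/(\eta t)},
$$
so $\nu_n\le\nu$. There are therefore at least $K-\nu\ge K/(1+\eta)$ indices $j$ with $r_n(\bar z^j)\le1+\eta$. The point $\hat x$ dominates the average of the corresponding $\bar z^j$. Since $r_n$ is convex and nonincreasing, $r_n(\hat x)\le1+\eta$. This holds for every $n$, and Lemma 3.1(iii) yields
$$
\delta(\hat x)\le\|\hat x\|_1-E(\hat x)+\eta .
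$$

Let $\zeta=K^{-1}\sum_{j=1}^K\|z^j\|_1\le1$. Then $\|\hat x\|_1=(1+\eta)(\zeta+t)\le\zeta+\eta+2t$. By Lemma 3.1(ii), (iv),
$$
E(\hat x)\ge\frac1K\sum_{j=1}^KE(u^j)=\frac1K\sum_{j=1}^K\|z^{j+1}\|_1\ge\zeta-\frac1K\ge\zeta-\eta .
$$
This proves the first assertion.

For the second, run the algorithm twice with $T=L^{1/4}$. The first run starts at the uniform image, with $\Delta=L$, $\eta=1$ and $t=\sqrt L$. It makes $O(L/\ln L)$ calls and returns a point with gap at most $5\sqrt L$. One ML-EM step brings the mass to at most $1$ without increasing the gap. The second run starts there, with $\Delta=5\sqrt L$ and $\eta=t=\varepsilon/5$. It returns an $\varepsilon$-solution within the stated number of calls. ∎

## 7 Conclusion

The minimal separable majorants of the Poisson term are the path majorants, and they differ in efficiency. A staircase path attains the best worst-case order available to this class, with no dependence on the dimension. At fixed accuracy and from an initial gap $O(Y)$, it needs $O(1)$ sweeps. The best deterministic projector algorithm needs $\Theta(\ln N/\ln\ln N)$ calls, and ML-EM needs $\Omega(\ln N)$.

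These are worst-case results for the unpenalized likelihood. The sweep is sequential, and we have not tested its practical speed. Coupled regularizers, randomized projector algorithms, and the optimal joint dependence on $N$ and $\varepsilon$ in Theorem 6.1 are not treated here.

## References

[1] M. Adly, A. Chazottes, É. Chouzenoux, J.-C. Pesquet, F. Sureau. Variable Bregman majorization–minimization algorithms for nonconvex nonsmooth optimization, with application to Poisson imaging. arXiv:2604.12829, 2026.

[2] L. A. Shepp, Y. Vardi. Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imaging*, 1982.

[3] A. R. De Pierro. On the relation between the ISRA and the EM algorithm for positron emission tomography. *IEEE Trans. Med. Imaging*, 1993.

[4] J. A. Fessler, A. O. Hero. Penalized maximum-likelihood image reconstruction using space-alternating generalized EM algorithms. *IEEE Trans. Image Process.*, 1995.

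[5] D. Lesens, J. E. Cohen, B. Uçar. An efficient Newton algorithm for nonnegative matrix factorization with the Kullback–Leibler divergence. arXiv:2607.13919, 2026.

[6] R. Zhao. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601, 2021.

[7] C.-N. Chu, Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335, 2026.

[8] J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[9] B. H. Strulovici, T. A. Weber. Additive envelopes of continuous functions. *Oper. Res. Lett.*, 2010.

[10] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.

[11] F. Bach. Submodular functions: from discrete to continuous domains. *Math. Program.*, 2019.

[12] G. Carlier. On a class of multidimensional optimal transportation problems. *J. Convex Anal.*, 2003.

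[13] A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.

[14] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 2016.

[15] R. Bar-Yehuda, K. Censor-Hillel, G. Schwartzman. A distributed $(2+\varepsilon)$-approximation for vertex cover in $O(\log\Delta/\varepsilon\log\log\Delta)$ rounds. *J. ACM*, 2017.

[16] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

[17] P. Brucker. An $O(n)$ algorithm for quadratic knapsack problems. *Oper. Res. Lett.*, 1984.

## Appendix A. Detailed calculation of a pixel update

A solvable equation $\sum_{i=1}^da_i\min\{\beta_i,s\}=\xi$ with positive coefficients can be solved for $s$ in $O(d)$ operations by median search [17]. One evaluates the sum at the median breakpoint, merges the half of the terms now known to be affine, and repeats.

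Suppose that column $n$ has $d$ nonzero entries, and let $\mathbf e_n$ be the $n$-th basis vector. Write
$$
g(t)=e^{-\eta}r_n(u+t\mathbf e_n)=\sum_m\frac{w_m}{c_m+t},\qquad w_m=e^{-\eta}y_m,\quad c_m=\frac{H_mu+b_m}{H_{m,n}},
$$
where the sum runs over the rows with $y_mH_{m,n}>0$. Given $g(0)>e^\eta$, we seek $t$ with $g(t)\in[1,e^\eta]$.

If $g(0)\le2$, start at $t=0$. Otherwise, solve $\sum_mw_m\min\{1/c_m,s\}=2$ and start at $t=1/s$. Since $\max\{c_m,t\}\le c_m+t\le2\max\{c_m,t\}$, the starting point satisfies $g(t)\in[1,2]$ in both cases.

While $g(t)>e^\eta$, solve
$$
\sum_m\frac{w_m}{c_m+t}\min\Big\{1,\frac s{c_m+t}\Big\}=g(t)-1
$$
and replace $t$ by $t+s$. The decrease
$$
g(t)-g(t+s)=\sum_m\frac{w_m}{c_m+t}\cdot\frac s{c_m+t+s}
$$
lies between $(g(t)-1)/2$ and $g(t)-1$. Thus $g-1$ remains nonnegative and is at least halved. The procedure stops after $O(\ln(2+1/\eta))$ steps, each of cost $O(d)$.

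## Appendix B. Legendre generators for Algorithm 1

Let $\gamma$ be the path of one iteration, parametrized piecewise linearly, with $\gamma(s_0)=z$. Extend it by $\gamma(s)=s\mathbf 1$ for $s<0$ and $\gamma(s)=(Y+s-1)\mathbf 1$ for $s>1$. For $0<\sigma<\rho/2$, set
$$
\gamma^\sigma(s)=\gamma(s)+\sigma(s-s_0)\mathbf 1 .
$$
This path passes through $-\frac\rho2\mathbf 1\in\mathcal D$ and $z$, and all its coordinates are strictly increasing. Formula (4.1) therefore defines strictly convex, continuously differentiable functions $q_n^\sigma$ on $[-\rho/2,+\infty)$. Continue each of them to the left by a strictly convex parabola with the same value and slope.

The function $h_z(x)=\sum_nq_n^\sigma(x_n)$ is then of Legendre type on $\mathbb R^N$, with $h_z(z)=0$ and $\nabla h_z(z)=\nabla\ell(z)$. Writing $D_{h_z}$ for its Bregman distance, we have
$$
\ell(z)+h_z(x)=\ell(z)+\langle\nabla\ell(z),x-z\rangle+D_{h_z}(x,z).
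$$
By Proposition 4.1, applied to boxes with corners on $\gamma^\sigma$, this is a Bregman tangent majorant on $(-\rho/2,+\infty)^N$.

As $\sigma\to0$, (4.2) gives $q_n^\sigma(\gamma_n^\sigma(s))\to q_n^\gamma(\gamma_n(s))$. On $[-\rho/2,+\infty)$, the slopes of $q_n^\sigma$ are bounded in absolute value by $r_n(-\frac\rho2\mathbf 1)$. Hence $q_n^\sigma\to q_n^\gamma$ pointwise on $[0,Y]$. Inequality (5.5) thus holds for the perturbed majorant up to an error tending to zero. Since the passage from (5.5) to (5.1) is strict, the exact MM step over $B$ satisfies (5.1) for all sufficiently small $\sigma$.
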